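# Sampling Windows for Dynamical Distance Learning: Global Minima and Local Traps

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to obtain a reward for goal reaching is to draw two states from one trajectory and regress on the time between them. When the data-collecting policy is stochastic, the result is not a hitting time, and it need not even be smallest at the goal. In this paper, we ask how the distribution of sampled time gaps, which we call the window, determines the shape of this reward. We show that every convex window puts the strict global minimum at the goal, in every finite Markov chain and for every increasing concave transform of the gap. For the window used in dynamical distance learning, the learned distance exceeds its value at the goal by at least a quarter of the shortest-path distance. In deterministic environments, minimizing its discounted sum therefore reaches the goal once the discount horizon exceeds four episode lengths, which is tight up to a constant. Greedy descent has no such guarantee: every finite window of length at least three admits spurious local minima, whichever continuous statistic of the gap is learned. We also characterize exactly the infinite windows for which the mean gap has none.

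## 1 Introduction

A learned distance is useful as a reward when decreasing it leads to the goal. Dynamical distance learning (DDL), introduced by Hartikainen et al. (2020), obtains one by supervised regression. It draws a time $i$ uniformly from an episode, draws $j\ge i$ uniformly from the remaining times, and fits $d(s_i,s_j)$ to $j-i$. The policy then minimizes the discounted sum of $d(s_t,g)$. The authors found that this cumulative objective succeeds where greedy minimization fails, and left open why this should happen in deterministic environments.

Their analysis identifies $d$ with the number of steps that a deterministic policy takes to reach the goal. With a stochastic policy, the regression learns something else. It counts repeated visits to the goal, discards visits after the episode ends, and weights the rest by how often each gap is drawn. The result generally satisfies no Bellman equation, and $d(g,g)$ can be a constant fraction of the episode length.

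In this paper, we ask which ways of drawing the pair $(i,j)$ make the regressed gap a well-shaped reward. The cumulative objective needs the global minimum to be at the goal. The greedy objective also needs the absence of other local minima. We show that a *convex* window gives the first property and a *log-convex* window gives the second. A finite window can be convex, and the DDL window is, but no finite window of length at least three has the second property. The two objectives are thus separated even with deterministic dynamics, unlimited data and exact regression.

## 2 Related Work

The closest result is Theorem 1 of Hartikainen et al. (2020), which treats the distance as an exact step count. That paper and Akella et al. (2023) point out that conditioning on success makes distances optimistic under stochastic dynamics. Our finite-window counterexample adapts this observation, with the end of the window playing the role of failure. Related methods regress on first-passage gaps (Venkattaramanujam et al., 2019), clip the gap (Höftmann et al., 2023), or take a soft minimum of its distribution (Hejna et al., 2023). Boock et al. (2026) carry the discrepancy between sampled gaps and hitting times as an error term, and Yu & Ye (2026) study when latent goal costs order states by time. We analyze the regression target itself, without assuming that it is close to a hitting time.

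The geometric window is already understood. There, $d(s,g)-d(g,g)$ is the randomized shortest-path cost with unit edge costs (Saerens et al., 2009), and both properties follow from memorylessness. For the same window, Myers et al. (2024) construct a quasimetric from ratios of occupancies. To our knowledge, neither the guarantees for finite windows nor the characterization of windows below has appeared before.

Our proofs use the classical first-passage decomposition (Feller, 1968) and the representation of a convex function as a mixture of triangles, familiar from Pólya's criterion. The ratio of square roots in Theorem 5 is the one in the contraction coefficient of Birkhoff (1957).

## 3 Preliminaries

A fixed Markov policy collects the data and induces a transition matrix $P$ on a finite state space. We call $s'$ a *successor* of $s$ if $P(s,s')>0$. We fix a goal $g$ and write $D(s,g)=\min\{k:P^k(s,g)>0\}$.

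A *window* is a nonnegative sequence $(w_k)_{k\ge0}$ with $w_0>0$ and $\sum_k kw_k<\infty$. We assume that the gap $k=j-i$ is drawn with probability proportional to $w_k$, independently of the state $s_i$. Given $s_i=s$ and $s_j=g$, the law of the gap and the minimizer of the squared loss are

$$
q_s(k)=\frac{w_kP^k(s,g)}{\sum_n w_nP^n(s,g)},\qquad d(s,g)=\sum_k k\,q_s(k). \tag{1}
$$

We set $d(s,g)=\infty$ when the denominator vanishes.

Suppose that episodes $s_0,\dots,s_T$ start from a stationary distribution with full support. The DDL sampler then satisfies (1) with the *harmonic window*

$$
w_k=\sum_{n=k}^{T}\frac1{n+1}.
$$

We discuss other initial distributions in Section 6. Drawing uniformly among all pairs $i\le j$ gives the *triangular window* $w_k=(T+1-k)_+$. Drawing the gap uniformly from $\{0,\dots,T\}$ gives the *flat window*.

Our statements about control concern deterministic environments in which the data-collecting policy gives every action positive probability. The available moves from $s$ are then exactly its successors, and every finite chain arises in this way. The *greedy* agent moves to a successor with the smallest $d$. The *cumulative* agent chooses a trajectory minimizing

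$$
\sum_{t\ge0}\gamma^t\,d(s_t,g),\qquad 0<\gamma<1. \tag{2}
$$

## 4 The Global Minimum

We first locate the minimum of the learned distance, then bound its growth away from the goal, and finally draw the consequence for the policy. Proofs are in Appendices A and B.

### 4.1 Convex Windows

A window is *convex* if $w_{k-1}-2w_k+w_{k+1}\ge0$ for every $k\ge1$, including beyond its support. The harmonic, triangular and geometric windows are convex. The flat window with $T\ge1$ is not.

**Theorem 1.** *Let $w$ be a convex window, and let $\phi$ be concave and nondecreasing with $\phi(1)>\phi(0)$. In every chain, for every $s\ne g$ with $d(s,g)<\infty$,*

$$
\mathbb E_{k\sim q_s}[\phi(k)]>\mathbb E_{k\sim q_g}[\phi(k)].
$$

Taking $\phi(k)=k$ shows that $g$ is the unique minimizer of $d(\cdot,g)$. The theorem also covers clipped gaps, $\log(1+k)$ and soft minima. It covers expectiles of level $0<\alpha\le1/2$ as well: take $\phi(k)=\alpha(k-e)_+-(1-\alpha)(e-k)_+$, where $e$ is the expectile of $q_g$.

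The difficulty is that delaying a trajectory pushes its late visits to $g$ out of the window, which can lower the mean gap. The proof uses the fact that, starting from $g$, no time interval contains more expected visits to $g$ than the initial interval of the same length. Convexity turns this into a comparison between what the delay adds and what it removes.

### 4.2 Growth Away from the Goal

For the DDL window, the margin depends on neither the chain nor the episode length.

**Theorem 2.** *For the harmonic window with $T\ge40$, in every chain and for every state $s$,*

$$
d(s,g)\ \ge\ d(g,g)+\tfrac14 D(s,g).
$$

The constant cannot exceed $3/4$. A corridor of length $T$ leading to an absorbing goal has $d(g,g)=T/4$, and $d(s,g)=T$ at its far end.

### 4.3 Policy Improvement

Theorem 2 determines the order of the discount horizon that the cumulative agent needs.

**Theorem 3.** *Consider the harmonic window with $T\ge40$, and deterministic environments in which the agent can stay at $g$.*

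1. *If $1/(1-\gamma)>4T$, then from every state with $D(s,g)\le T$, every trajectory minimizing (2) reaches $g$ and stays there.*
2. *If $1/(1-\gamma)<T/2$, there is an irreducible chain with a state $s$ such that $D(s,g)=2$ and the minimizing trajectory never leaves $s$.*

The states in Part 1 are all those for which the regression has data. No assumption is made on the quality of the data-collecting policy.

## 5 Local Minima

We call $s$ a *trap* if $D(s,g)\ge2$, its learned distance is finite, and no successor has a strictly smaller learned distance. Proofs for this section are in Appendices C and D.

### 5.1 Finite Windows

One might hope to remove traps by replacing the mean with a quantile, an expectile or a soft minimum. None of these changes suffices.

**Theorem 4.** *Suppose that $w_k>0$ exactly for $0\le k\le T$, where $T\ge3$. Let $\Gamma$ be any real function of distributions on $\{0,\dots,T\}$ that is continuous at point masses. There is an irreducible chain in which the learned distance $s\mapsto\Gamma(q_s)$ has a trap.*

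Consider a state with a rare shortcut to the goal and a usual route of length exactly $T$. Its gap is almost always $T$. One step earlier, the usual route no longer fits in the window, and only the shortcut is recorded. The earlier state therefore looks much closer to the goal.

### 5.2 Trap-Free Windows

For a window that is positive everywhere, define

$$
r_k=\frac{w_{k+1}}{w_k},\qquad
\sigma_{jk}=(k-j)\,\frac{(\sqrt{r_j}-\sqrt{r_k})_+}{\sqrt{r_j}+\sqrt{r_k}}\quad(j<k).
$$

**Theorem 5.** *Let $w_k>0$ for all $k$. Over all chains and all states with $2\le D(s,g)<\infty$,*

$$
\inf\Big[d(s,g)-\min_{s':P(s,s')>0}d(s',g)\Big]=1-\sup_{1\le j<k}\sigma_{jk}.
$$

*No chain has a trap if and only if*

$$
\frac{r_k}{r_j}>\Big(\frac{k-j-1}{k-j+1}\Big)^2\qquad\text{for all }1\le j<k. \tag{3}
$$

A full unit of progress per greedy step is thus guaranteed exactly when $r_1\le r_2\le\cdots$, that is, when the window is log-convex from index 1. Geometric windows and the power laws $(k+1)^{-a}$ with $a>2$ qualify. Poisson windows violate (3), as does $w_k=(k+1)\lambda^k$.

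### 5.3 Long Episodes

For the DDL window, traps disappear once episodes are longer than the mixing time by a constant factor, and this order is necessary. For an irreducible aperiodic chain with stationary distribution $\mu$, let $t_{\rm mix}$ be the least $t\ge1$ such that $|P^k(s,g)/\mu(g)-1|\le1/10$ for all $s$ and all $k\ge t$.

**Theorem 6.** *Consider the harmonic window.*

1. *If $T\ge\max(40,10\,t_{\rm mix})$, every $s\ne g$ has a successor $s'$ with $d(s',g)\le d(s,g)-1/4$.*
2. *There are a fixed undirected graph and a constant $C$ such that, for every large $T$, some symmetric chain on the graph has $t_{\rm mix}\le CT$ and a trap $s$. The successors of $s$ are $s$ itself and a state $x$ with $d(x,g)\ge d(s,g)+0.4T$. The pairs $(s,g)$ and $(x,g)$ are each sampled with probability at least $1/C$.*

Part 2 shows that deep traps require neither irreversible dynamics nor pairs that become rare as $T$ grows.

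## 6 Examples and Analysis

We examine three questions about the hypotheses: **(1)** Can the convexity of the window or the concavity of the target be dropped? **(2)** Does every convex window give a constant margin? **(3)** What happens when episodes do not start in stationarity?

For **(1)**, take a directed cycle of length $T\ge3$ and a window supported on $\{0,\dots,T\}$. The predecessor of $g$ always has gap 1. The goal has gap $T$ with probability $w_T/(w_0+w_T)$, and gap 0 otherwise. The flat window gives $d(g,g)=T/2>1$, so the minimum is misplaced. The harmonic window also misplaces it for large $T$ if we regress on $k^2$.

For **(2)**, the triangular window on the same cycle gives a margin of only $2/(T+2)$. The two-stage sampler of DDL therefore has a worst-case margin larger, by a factor of order $T$, than uniform sampling of pairs.

For **(3)**, the gap can become correlated with $s_i$, and the conclusion can fail. Let the initial state move with equal probability to an absorbing goal, or into a corridor whose last state $s$ is reached at time $T-1$ and leads to $g$. The DDL sampler gives $d(s,g)=1$ and $d(g,g)=\frac{T(T-1)}{4(T+1)}$.

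A small change to the sampler removes this problem. Choose $H\le T$, draw $i$ from $\{0,\dots,T-H\}$, and draw the gap independently from the harmonic window of length $H$. Equation (1) then holds for any initial distribution, at every state that can occur as $s_i$. With the original sampler, Theorem 2 and Part 1 of Theorem 3 remain valid if the initial distribution has full support and the occupancy of each non-goal state is nonincreasing in time (Appendix B).

## 7 Conclusion

We showed that the distribution of sampled gaps controls the shape of a regressed dynamical distance. The DDL window places the minimum at the goal with a linear margin, which is enough for the cumulative objective. Like other finite windows, it admits traps for the greedy objective. Our results concern the exact regression target for one Markov policy on a finite state space. They give a mechanism by which the two objectives differ under deterministic dynamics, but do not establish that it caused the difference in the original experiments. Continuous states, pooled data from several policies, and the best constant in Theorem 2 remain open.

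# Appendices

## A The Minimum under a Convex Window

In this appendix we prove Theorem 1. Let $u_k=P^k(g,g)$ and $U_j=u_0+\dots+u_{j-1}$. The expected number of visits to $g$ during any $j$ consecutive times is at most $U_j$. This follows from the strong Markov property at the first visit in that interval.

**Lemma 1.** *If $v$ is a convex window and $\psi$ is concave and nondecreasing with $\psi(0)=0$, then*

$$
\sum_k\psi(k+1)\,v_{k+1}u_k\ \ge\ \sum_k\psi(k)\,v_ku_k .
$$

*Proof.* Since $v$ is convex and tends to zero, it is nonincreasing, and

$$
v_k=\sum_{n\ge1}(v_{n-1}-2v_n+v_{n+1})\,(n-k)_+ .
$$

All terms are nonnegative, so it suffices to treat $v_k=(n-k)_+$. On $\{0,\dots,n\}$, the function $\psi$ is a nonnegative combination of the functions $\min(k,h)$ with $1\le h\le n$. For $\psi(k)=\min(k,h)$, the left side minus the right side equals

$$
\sum_{k<h}(n-1-2k)u_k-h(U_n-U_h)
=(n-h+1)U_h+2\sum_{j=1}^{h-1}U_j-hU_n. \tag{4}
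$$

Take every interval of $h$ consecutive integers that meets $\{0,\dots,n-1\}$, and intersect it with that set. Each time is covered exactly $h$ times. There are $n-h+1$ intersections of length $h$, and two of each length $1,\dots,h-1$. Summing the bound on expected visits over these intersections, for the chain started at $g$, shows that (4) is nonnegative. ∎

The case $h=n$ of (4), with $n$ replaced by $n+1$, gives

$$
\sum_{k=0}^n ku_k\le\frac n2\,U_{n+1}\qquad(n\ge0). \tag{5}
$$

*Proof of Theorem 1.* Let $f_\ell$ be the probability that the chain started at $s$ first visits $g$ at time $\ell$. Then $P^k(s,g)=\sum_{\ell\le k} f_\ell u_{k-\ell}$. Hence $q_s$ is a mixture of the distributions

$$
q^{(\ell)}(k)\propto w_ku_{k-\ell}\quad(k\ge\ell), \tag{6}
$$

over those $\ell\ge D(s,g)$ with $w_\ell>0$. Also $q_g=q^{(0)}$.

Suppose that $w_{\ell+1}>0$. Put $v_k=w_{k+\ell}$ and $\psi(k)=\phi(k+\ell)-\phi(\ell)$. By Lemma 1 and $v_{k+1}\le v_k$,

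$$
\mathbb E_{q^{(\ell+1)}}\phi-\phi(\ell)
=\frac{\sum_k\psi(k+1)v_{k+1}u_k}{\sum_kv_{k+1}u_k}
\ge\frac{\sum_k\psi(k)v_ku_k}{\sum_kv_ku_k}
=\mathbb E_{q^{(\ell)}}\phi-\phi(\ell).
$$

For $\ell=0$ the inequality is strict. The left numerator is positive because $\psi(1)>0$, and the left denominator is strictly smaller than the right one because $w_1<w_0$ and $u_0=1$. Every component of $q_s$ has $\ell\ge1$, which proves the theorem. ∎

## B The Harmonic Window

In this appendix we prove Theorem 2 and Part 1 of Theorem 3. For any window and any bounded nonnegative sequence $a$, write

$$
m_\ell(a)=\frac{\sum_k(k+\ell)\,w_{k+\ell}\,a_k}{\sum_kw_{k+\ell}\,a_k}.
$$

**Lemma 2.** *Let $w$ be the harmonic window, let $0\le\ell<T$, and suppose that $a_k>0$ for some $k<T-\ell$. Put $\bar k=\sum_{k\le T-\ell}ka_k\big/\sum_{k\le T-\ell}a_k$. Then*

$$
m_{\ell+1}(a)-m_\ell(a)\ \ge\ 1-\frac19\Big(\frac{T+2}{T-\ell-\bar k}\Big)^2 .
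$$

*Proof.* Let $n$ be random on $\{\ell,\dots,T\}$ with probabilities proportional to $a_{n-\ell}$. Put $Z=\mathbb E\,w_n$, $R=\mathbb E\sqrt{w_{n+1}}$ and $m'=m_{\ell+1}(a)$. By definition, $\mathbb E[(n+1-m')w_{n+1}]=0$. Since $w_n-w_{n+1}=1/(n+1)$,

$$
Z\,(m_\ell(a)+1-m')=\mathbb E[(n+1-m')w_n]=1-m'\,\mathbb E\frac1{n+1}.
$$

By Cauchy–Schwarz and $\mathbb E\,w_{n+1}\le Z$,

$$
m'\,\mathbb E\frac1{n+1}=\frac{\mathbb E[(n+1)w_{n+1}]\;\mathbb E[1/(n+1)]}{\mathbb E\,w_{n+1}}\ge\frac{R^2}Z .
$$

Therefore $m_\ell(a)+1-m'\le 1/Z-R^2/Z^2\le1/(4R^2)$.

To bound $R$, we use $-\ln(1-y)\ge\frac94y^2$ on $[0,1)$. Indeed, the difference vanishes at 0, increases up to $1/3$, and has its only interior local minimum at $2/3$, where it equals $\ln3-1>0$. Thus

$$
w_{n+1}\ge\ln\frac{T+2}{n+2}\ge\frac94\Big(\frac{T-n}{T+2}\Big)^2,
$$

so $R\ge\frac32(T-\ell-\bar k)/(T+2)$. ∎

*Proof of Theorem 2.* Write $m_\ell=m_\ell(u)$, which is the mean of $q^{(\ell)}$. By (6), it suffices to show that $m_L-m_0\ge L/4$ for $1\le L\le T$.

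**Part 1: $L\le T/3$.** By (5), Lemma 2 applies to $u$ with $\bar k\le(T-\ell)/2$. Moreover,

$$
\sum_{\ell=0}^{L-1}\frac1{(T-\ell)^2}\le\frac{L}{T(T-L)}\le\frac{3L}{2T^2}.
$$

Summing the lemma over $\ell<L$ gives $m_L-m_0\ge L\big(1-\tfrac23(1+2/T)^2\big)$. For $T\ge40$, this is at least $L/4$.

**Part 2: $L>T/3$.** Since $m_L\ge L$, it is enough to prove that $m_0\le T/4$. Let $x_n=U_{n+1}/(n+1)$ and $S_J=\sum_{n<J}x_n$.

Apply Lemma 1 with $\psi(k)=k$ and $v_k=\sum_{n=k}^{J-1}1/(n+1)$. For $k<J$ we have $(k+1)v_{k+1}-kv_k=v_k-1$, and $\sum_kv_ku_k=S_J$. Hence $S_J\ge U_J$. (This is a known inequality for subadditive sequences, posed at the 1999 Asian Pacific Mathematics Olympiad.)

It follows that $S_{J-1}=S_J-U_J/J\ge(1-1/J)S_J$, so $S_J/J$ is nonincreasing. Consequently,

$$
\sum_{n=0}^T(T-n)x_n=\sum_{J=1}^TS_J\ge\frac T2S_{T+1},
\qquad\text{so}\qquad
\sum_{n=0}^Tnx_n\le\frac T2S_{T+1}.
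$$

Finally, $\sum_kw_ku_k=S_{T+1}$, while (5) gives

$$
\sum_kkw_ku_k=\sum_{n=0}^T\frac1{n+1}\sum_{k\le n}ku_k\le\frac12\sum_{n=0}^Tnx_n\le\frac T4S_{T+1}.
$$

Thus $m_0\le T/4$. ∎

*Proof of Theorem 3, Part 1.* We may replace the cost by $c(s)=d(s,g)-d(g,g)$. On states with $D(s,g)\le T$, Theorem 2 gives $D(s,g)/4\le c(s)\le T$. Elsewhere $c$ is infinite. From a state at distance $L\le T$, following a shortest path and then staying at $g$ costs at most $LT$. A minimizing trajectory therefore has finite cost and remains where $D\le T$.

Suppose that it never visits $g$. Choose a time $t$ at which $L=D(s_t,g)\ge1$ is smallest. The remaining cost, discounted to time $t$, is at least $L/(4(1-\gamma))>LT$. This contradicts minimality. Once at $g$, staying is the only continuation of zero cost. ∎

**Other initial distributions.** Let $\rho_i(s)=\Pr(s_i=s)$. The target of the DDL sampler at $(s,g)$ is an average over $n=T-i$ of the quantities

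$$
\frac{\sum_{k\le n}kP^k(s,g)}{\sum_{k\le n}P^k(s,g)},
\qquad\text{with weights}\qquad
\frac{\rho_{T-n}(s)}{n+1}\sum_{k\le n}P^k(s,g).
$$

These quantities are nondecreasing in $n$, and a constant factor $\rho_{T-n}(s)$ gives (1). By Chebyshev's sum inequality, a factor that is nondecreasing in $n$ can only raise the average, and a nonincreasing factor can only lower it. Under the condition in Section 6, the first case applies to every $s\ne g$ and the second to $g$. The bounds on $c$ used above are therefore preserved.

## C Traps under a Finite Window

In this appendix we prove Theorem 4 and Part 2 of Theorem 3. Both use the directed cycle of length $T+2$,

$$
g\to s\to x\to y_{T-1}\to\dots\to y_1\to g,
$$

with three additional edges $g\to g$, $s\to s$ and $x\to g$. Each additional edge has probability $\varepsilon$, and the cycle edges carry the remaining probability.

Along the cycle, the goal is reached in $T$ steps from $x$, in $T+1$ steps from $s$, and again after $T+2$ steps from $g$. A path from $s$ to $g$ of length at most $T$ must use $x\to g$. It uses at least two additional edges, counted with multiplicity, unless it is $s\to x\to g$. Hence, for any window positive exactly on $\{0,\dots,T\}$,

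$$
q_g\to\delta_0,\qquad q_s\to\delta_2,\qquad q_x\to\delta_T\qquad\text{as }\varepsilon\to0, \tag{7}
$$

where $\delta_k$ is the point mass at $k$.

*Proof of Theorem 4.* If $\Gamma(\delta_2)<\Gamma(\delta_T)$, then (7) gives $\Gamma(q_s)<\Gamma(q_x)$ for small $\varepsilon$. The successors of $s$ are $s$ and $x$, so $s$ is a trap.

Otherwise, $\Gamma(\delta_k)\le\Gamma(\delta_{k-1})$ for some $3\le k\le T$. On a directed cycle of length $T+1$, the state at distance $n$ from $g$ has gap distribution $\delta_n$. The state at distance $k$ is then a trap. ∎

*Proof of Theorem 3, Part 2.* Use the chain above with $c=d(\cdot,g)-d(g,g)$, which is nonnegative by Theorem 1. By (7), $c(s)\to2$ and $c(x)\to T$. For small $\varepsilon$, we therefore have $c(s)/(1-\gamma)<c(x)$. A trajectory from $s$ that first enters $x$ at time $t$ pays at least $\gamma^tc(x)$ from that time on. Staying at $s$ instead costs $\gamma^tc(s)/(1-\gamma)$, which is smaller. ∎

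## D Progress of Greedy Descent

In this appendix we prove Theorems 5 and 6. Fix $s\ne g$ with $d(s,g)<\infty$, and let

$$
a_k=P^{k+1}(s,g)=\sum_{s'}P(s,s')P^k(s',g).
$$

Then $d(s,g)=m_1(a)$, while $m_0(a)$ is a weighted average of the finite values $d(s',g)$ over successors $s'$. Thus

$$
d(s,g)-\min_{s':P(s,s')>0}d(s',g)\ \ge\ m_1(a)-m_0(a), \tag{8}
$$

with equality when $s$ has only one successor.

*Proof of Theorem 5.*

**Part 1: the lower bound.** Since $D(s,g)\ge2$, we have $a_0=0$. Let $p_k\propto w_ka_k$ be a probability distribution on $k\ge1$, and let $\bar r=\sum_kp_kr_k$. Define the deficit

$$
\Delta=m_0(a)+1-m_1(a)=\frac1{\bar r}\sum_kk\,p_k(\bar r-r_k).
$$

These sums converge absolutely because $\sum_k kw_k<\infty$. Put $A=\{j\ge1:r_j>\bar r\}$ and $B=\{k\ge1:r_k<\bar r\}$, and let

$$
K=\sum_{j\in A}p_j(r_j-\bar r)=\sum_{k\in B}p_k(\bar r-r_k).
$$

If $K=0$, then $\Delta=0$. Otherwise,

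$$
\Delta=\frac1K\sum_{j\in A,\;k\in B}p_jp_k\,(k-j)\,\frac{(r_j-\bar r)(\bar r-r_k)}{\bar r}. \tag{9}
$$

The last fraction is positive and equals $r_j+r_k-\bar r-r_jr_k/\bar r$. It is at most $(\sqrt{r_j}-\sqrt{r_k})^2$, with equality when $\bar r=\sqrt{r_jr_k}$. A summand with $j<k$ is therefore at most $\sigma_{jk}\,p_jp_k(r_j-r_k)$, and a summand with $j>k$ is nonpositive. Also,

$$
\sum_{j\in A,\;k\in B}p_jp_k(r_j-r_k)=K\,\big(p(A)+p(B)\big)\le K .
$$

Hence $\Delta\le\sup\sigma_{jk}$. The same termwise comparison gives $\Delta<1$ if every $\sigma_{jk}<1$. By (8), this proves the lower bound, and also the absence of traps when every $\sigma_{jk}<1$.

**Part 2: sharpness.** Fix $1\le j<k$ with $r_j>r_k$. Let $s$ have a single successor, which branches into two corridors reaching $g$ in $j$ and $k$ steps. Let $g$ lead to an absorbing non-goal state. Then $p$ is supported on $\{j,k\}$, and we can choose the branching probability so that $\bar r=\sqrt{r_jr_k}$. Now $K=p_jp_k(r_j-r_k)$, so (9) gives $\Delta=\sigma_{jk}$.

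The progress at $s$ is thus exactly $1-\sigma_{jk}$, and $s$ is a trap if $\sigma_{jk}\ge1$. If no such pair $j<k$ exists, the supremum is zero, and a single corridor attains progress 1. Finally, $\sigma_{jk}<1$ rearranges to (3). ∎

*Proof of Theorem 6.*

**Part 1.** The interval $\{t_{\rm mix},\dots,T\}$ has $n\le T$ points, and $a_k/\mu(g)\in[0.9,1.1]$ on it. The absolute deviations of these points from their midpoint sum to at most $n^2/4$. Their $a$-weighted mean therefore exceeds the midpoint by at most $(0.1\,n^2/4)/(0.9\,n)=n/36$. Including earlier times can only lower the mean. So in Lemma 2 with $\ell=0$,

$$
\bar k\le\frac{T+t_{\rm mix}}2+\frac T{36}\le0.58\,T .
$$

The lemma gives $m_1(a)-m_0(a)\ge1-\frac19(1.05/0.42)^2>1/4$, and (8) completes the argument.

**Part 2.** Take a path of $M\ge2$ edges from $x$ to $g$, a pendant vertex $s$ adjacent to $x$, and a chord joining $x$ to $g$. Let $Q$ be the symmetric Markov generator with rate $\beta\theta^M/M!$ on the chord and rate $\theta$ on every other edge, where $\beta=M^{-5/2}$. For large $T$, the matrix $P=I+Q/T$ is symmetric and stochastic, with positive diagonal.

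For $k=\lceil tT\rceil$ and $0<t\le1$, we have $P^k\to e^{tQ}$, $w_k\to\ln(1/t)$ and $w_k\le\ln(2/t)$. By dominated convergence, for $y\ne g$,

$$
\frac{d(y,g)}T\ \longrightarrow\ \bar d(y)=\frac{\int_0^1t\ln(1/t)\,e^{tQ}(y,g)\,dt}{\int_0^1\ln(1/t)\,e^{tQ}(y,g)\,dt}.
$$

We now expand the exponential as $\theta\to0$ with $M$ fixed. Only the two direct routes contribute at leading order. Uniformly in $t\in[0,1]$,

$$
e^{tQ}(x,g)=\frac{\theta^M}{M!}\big(\beta t+t^M+O(\theta)\big),\qquad
e^{tQ}(s,g)=\frac{\theta^{M+1}}{M!}\Big(\frac{\beta t^2}2+\frac{t^{M+1}}{M+1}+O(\theta)\Big).
$$

Since $\int_0^1t^n\ln(1/t)\,dt=(n+1)^{-2}$,

$$
\bar d(x)\to\frac{\beta/9+(M+2)^{-2}}{\beta/4+(M+1)^{-2}},\qquad
\bar d(s)\to\frac{\beta/32+(M+1)^{-1}(M+3)^{-2}}{\beta/18+(M+1)^{-1}(M+2)^{-2}} .
$$

As $M\to\infty$, these limits tend to $1$ and $9/16$. Fix $M$ large and then $\theta$ small, so that $\bar d(x)-\bar d(s)>0.4$. Then $d(x,g)-d(s,g)\ge0.4T$ for all large $T$, and $s$ is a trap.

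The stationary distribution is uniform on the $M+2$ states. Let $\eta>0$ be the spectral gap of the now fixed generator $Q$. For large $T$, the eigenvalues of $P$ are nonnegative, so $|P^k(y,g)-\mu(g)|\le e^{-\eta k/T}$. Hence $t_{\rm mix}=O(T)$. Finally, for $y\in\{s,x\}$, the probability of sampling $(y,g)$ is

$$
\frac{\mu(y)}{T+1}\sum_kw_kP^k(y,g)\ \longrightarrow\ \frac1{M+2}\int_0^1\ln(1/t)\,e^{tQ}(y,g)\,dt>0 .
$$

A single sufficiently large $C$ satisfies both bounds. ∎
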